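\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,url}

\newtheorem{defi}{Definition}
\newtheorem{thom}[defi]{Theorem}
\newtheorem{asp}[defi]{Assumption}
\newtheorem{pro}[defi]{Proposition}
\newtheorem{lema}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Sink Equilibria and Worst-Case Cycles of Bounded-Delay Multi-Agent $Q$-Learning in Almost Every Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cycle-based metric evaluates multi-agent policies by the worst cycle in a sink equilibrium. It was proposed under the idealization that each agent trains until it holds an exact best response. This paper removes that idealization. We consider greedy tabular $Q$-learning in general-sum stochastic games, with constant step sizes, exact or sampled backups, and any finite-state training schedule that refreshes every table entry within a bounded number of steps. Such a learner is a discontinuous system on a continuum of tables. We prove three results for Lebesgue almost every choice of rewards and discount factors. First, for every performance function of the policies, the worst long-run average over all training orders, sample outcomes and tie-breaks is attained exactly by a finite cycle without ties, both globally and inside each sink equilibrium of the learner. Second, the learner has finitely many sink equilibria, and training with i.i.d.\ random inputs converges to one of them almost surely. Third, with a long enough memory, rare restarts concentrate training on the sink equilibria with the maximum cycle-based metric. Some exceptional games must be excluded, since there are $2\times2$ games in which the learner has no cycle at all. The main tool is a universal source code, which gives a single exceptional set of games for all stationary behaviors of the learner.
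\end{abstract}

\section{Introduction}
\emph{Motivation and problem description:} Multi-agent reinforcement learning (MARL) often fails to converge, and its output then has to be judged by a recurrent behavior. Yan \emph{et al.} \cite{Yan} proposed a framework for doing so. Agents take turns to play strict best responses, training ends in a sink strongly connected component of the resulting graph, and this \emph{sink equilibrium} is scored by the average performance of its worst cycle. A perturbation driven by a finite memory then favors the sink equilibrium with the best score.

The framework rests on the finiteness of the graph. A finite graph has finitely many sinks, and its long paths split into cycles, so the worst cycle is exactly what training guarantees. The graph is finite only because every training phase is assumed to return an exact best response. A real learner stops after finitely many updates, uses samples, and carries its value estimates from one phase to the next. Its state then includes a real vector, and its dynamics jumps whenever two estimates cross. There may be no cycle, and if there are cycles, an unlucky sequence of training orders and samples might do worse than all of them. We ask whether evaluation by sinks and cycles is valid for such learners. For a broad class of tabular learners, we show that it is valid in almost every game.

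\emph{Literature review:} Sink equilibria are due to Goemans \emph{et al.} \cite{GMV}, and their better-response version underlies $\alpha$-rank \cite{alpha}. Their relation to the attractors of the replicator dynamics is delicate \cite{BP}. For $Q$-learning in stochastic games, the connection with response graphs is usually made by taking the phases long \cite{AY,YAY}. With a single agent and a fixed sampling rule, $Q$-learning with a constant step size converges in distribution \cite{Amortila,ZX}. Those proofs use the Lipschitz continuity of the update, which fails once an agent learns against the greedy policy of another. In the multi-agent case, both cycles \cite{ZGL} and apparently chaotic behavior \cite{Wunder} have been reported.

The closest mathematical results concern piecewise contractions and related switching systems. These are generically asymptotically periodic, as shown for influence systems by Chazelle \cite{Chazelle}, for interval maps by Nogueira \emph{et al.} \cite{NPR}, and in higher dimension by Jain and Liverani \cite{JL} and Gaiv\~ao and Pires \cite{GP}. These works treat a single map without inputs. The common mechanism is that, after a perturbation, the attractor misses the discontinuities, and a finite graph is recovered. This mechanism is unavailable here. With inputs, every sink equilibrium can meet the discontinuities for an open set of games (Proposition~\ref{pro:obstacles}). Moreover, the worst input sequence depends on the game, so results for typical inputs do not determine it.

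That optimal orbits should typically be periodic is a theme of ergodic optimization \cite{HO}. Contreras \cite{Contreras} proved it for a fixed expanding map and a generic Lipschitz objective. In our setting the system is discontinuous, the game is generic, and the objective is any function of the discrete variables.

Our proofs borrow several ideas. Estimating small values of power series with bounded coefficients comes from the transversality method \cite{Solomyak}, and a transversality hypothesis also appears in \cite{GP}. Universal weights for ergodic sources are due to Ryabko \cite{Ryabko}. An exceptional parameter set common to all ergodic measures appears, for dimensions of self-conformal measures, in \cite{BSS}. Closing a recurrent orbit on a set where the estimates are uniform follows Katok \cite{Katok}.

\emph{Contributions:} We fix the states, actions and transition probabilities of a game, together with a tabular training system in which every entry is refreshed within a bounded delay (Assumption~\ref{asp:delay}). We define a set of \emph{typical} rewards and discount factors and prove that it has full Lebesgue measure (Theorem~\ref{thm:typical}). For every typical game we obtain the following.
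\begin{enumerate}
\item The limiting frequencies of every training run are a convex combination of the frequencies of finite cycles without ties, and the convex hull of the latter is compact (Theorem~\ref{thm:cycles}). Hence the cycle-based metric is attained and is the exact worst-case performance, even against an adversary who knows the game and controls the training order, the samples and the tie-breaks (Corollary~\ref{cor:metric}). This is the main result.
\item The learner has finitely many sink equilibria. Under i.i.d.\ inputs of full support, the limit set of training is almost surely one of them, from every initial condition (Theorem~\ref{thm:sinks}).
\item Rare restarts select the sink equilibria with the maximum memory-based metric and, when the memory is long enough, the maximum cycle-based metric (Theorem~\ref{thm:seek}). No best-response oracle is used, and the maximizer need not be unique.
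\end{enumerate}
The first result fails for some $2\times2$ games, so an exceptional set is necessary.

\emph{Paper organization:} Section~\ref{sec:pre} describes the games and the learners. Section~\ref{sec:graph} defines their sink equilibria and gives two examples. Section~\ref{sec:eval} proves the results on sink equilibria and cycles, Section~\ref{sec:seek} treats policy seeking, and Section~\ref{sec:conc} concludes.

\emph{Notation:} We write $\|\cdot\|$ for the maximum norm and $\conv$ for the convex hull, without taking a closure. Time starts at $0$, and logarithms are natural.

\section{Preliminaries}\label{sec:pre}
\subsection{Stochastic Games}
A game is a tuple $(N,\mathcal X,\mathcal A,P,\mathcal R,\beta)$. The set $N$ of agents and the set $\mathcal X$ of states are finite. Agent $i$ has the actions $\mathcal A^i=\{0,\dots,|\mathcal A^i|-1\}$ with $|\mathcal A^i|\ge2$, and $\mathcal A=\prod_i\mathcal A^i$. The transition probabilities are $P(x'\,|\,x,a)$. Agent $i$ has a reward $\mathcal R^i:\mathcal X\times\mathcal A\to\mathbb R$ and a discount factor $\beta^i\in(0,1)$. Let $\mathcal S$ be the set of stationary deterministic joint policies. As in \cite{Yan}, $J^i(s)$ is the discounted value of $s\in\mathcal S$ for agent $i$, averaged over the initial states.

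A \emph{table} is a family $Q=(Q^i)_{i\in N}$ with $Q^i:\mathcal X\times\mathcal A^i\to\mathbb R$. Its \emph{entries} are indexed by the triples $(i,x,a^i)$. A policy $s$ is \emph{greedy} for $Q$ if $s^i(x)$ maximizes $Q^i(x,\cdot)$ for all $i$ and $x$.

Let $\gap(Q^i)$ be the minimum over $x$ of the difference between the two largest entries of $Q^i(x,\cdot)$, counted with multiplicity, and let $\gap(Q)=\min_i\gap(Q^i)$. The table has a \emph{tie} if $\gap(Q)=0$. The gap is $2$-Lipschitz. If $\gap(Q)>2\|Q-Q'\|$, then $Q$ and $Q'$ have the same unique greedy policy.

\subsection{Training Systems}
Besides its table, a learner keeps discrete information, such as a clock, the frozen policies or a finite buffer of transitions. We call this its \emph{mode}. Everything decided outside the learner, such as the training order and the sample outcomes, is its \emph{input}.

\begin{defi}[Training system]\label{def:system}
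A training system has a finite set $Y$ of modes and a finite set $\Xi$ of inputs. Its labels are the triples $\sigma=(y,s,\xi)$ in $\Sigma=Y\times\mathcal S\times\Xi$. Each label determines a next mode $\varphi(\sigma)$. For each entry $(i,x,a^i)$, it also determines a step size $\alpha\in[0,1]$, a distribution $p$ on $\mathcal A^{-i}$ and a distribution $q$ on $\mathcal X\times\mathcal A^i$. The update $F_\sigma$ is
\begin{equation}\label{eq:update}
\begin{aligned}
(F_\sigma Q)^i(x,a^i)={}&(1-\alpha)Q^i(x,a^i)\\
&+\alpha\sum_{a^{-i}}p(a^{-i})\mathcal R^i(x,a^i,a^{-i})\\
&+\alpha\beta^i\sum_{x',b}q(x',b)Q^i(x',b).
\end{aligned}
\end{equation}
The data $\varphi,\alpha,p,q$ may depend on $P$, but not on $\mathcal R$ or $\beta$.
\end{defi}

In a run, $s$ will be greedy for the current table. The maximum in the $Q$-learning backup is then obtained by placing $q$ on the pairs $(x',s^i(x'))$.

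A \emph{word} of length $T$ is a sequence $w=\sigma_0\cdots\sigma_{T-1}$ in which the mode of $\sigma_{t+1}$ is $\varphi(\sigma_t)$. We put $F_w=F_{\sigma_{T-1}}\circ\cdots\circ F_{\sigma_0}$. The next assumption is in force throughout the paper.

\begin{asp}[Bounded delay]\label{asp:delay}
There is an integer $H$ such that, along every word of length $H$, every entry has a positive step size at least once.
\end{asp}

The following learners satisfy it.
\begin{enumerate}
\item \emph{Best responses with finite phases.} The mode holds a baseline policy $\bar s\in\mathcal S$ and a clock modulo the phase length. At each step, each agent $i$ updates all its entries by the expected Bellman backup against $\bar s^{-i}$. At the end of a phase, the input lists the agents in some order, and the first one whose greedy policy differs from its baseline adopts it. Suppose that best responses are unique and the phases are long enough. Then, by Bellman contraction, the baselines follow the strict best response dynamics of \cite{Yan} after the first phase. Our results apply to every phase length.
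\item \emph{Sampled phases.} The expectations above are replaced by a fixed number of samples per entry. The input records their outcomes.
\item \emph{Independent synchronous $Q$-learning.} There are no baselines. The agents update all their entries, simultaneously or in rotation, against the current greedy or $\varepsilon$-greedy policies of the others. The input records the exploration draws and the sampled transitions.
\end{enumerate}
Learners that can leave an entry untouched for arbitrarily long are not covered.

Let $\alpha_{\min}$ be the smallest positive step size, and define
\[
\rho=1-\alpha_{\min}(1-\max_i\beta^i)\in(0,1),\qquad \rho_T=\rho^{\lfloor T/H\rfloor}.
\]

\begin{lema}[Contraction along a word]\label{lem:contract}
If $w$ has length $T$, then $\|F_wQ-F_wQ'\|\le\rho_T\|Q-Q'\|$.
\end{lema}
\begin{proof}
By \eqref{eq:update}, each $F_\sigma$ is nonexpansive. Let $d$ be the distance between the tables at the start of a block of $H$ steps. Each time an entry is updated in the block with $\alpha>0$, its two values come within $(1-\alpha)d+\alpha\beta^id\le\rho d$ of each other. The entry is unchanged at the other steps, and it is updated at least once.
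\end{proof}

\section{Learning Graph and Sink Equilibrium}\label{sec:graph}
\subsection{Motivation}
Lemma~\ref{lem:contract} compares two tables that receive the same labels. Two nearby tables can have different greedy policies, and the other agents then receive very different updates. The learner is therefore neither a contraction nor continuous. We describe it by a graph that contains every way of breaking ties.

\subsection{Learning Graph and Sink Equilibrium}
Fix any $B>\max_i\|\mathcal R^i\|/(1-\beta^i)$. The box $\|Q\|\le B$ is invariant under all updates. Let $Z=Y\times\{Q:\|Q\|\le B\}$, which is compact. Two elements of $Z$ are \emph{within $\delta$} if their modes are equal and their tables are at distance at most $\delta$.

\begin{defi}[Learning graph]
The learning graph has the node set $Z$. For every node $z=(y,Q)$, input $\xi$ and policy $s$ greedy for $Q$, there is an edge with the label $\sigma=(y,s,\xi)$ from $z$ to $(\varphi(\sigma),F_\sigma Q)$. The latter node is a $\xi$-successor of $z$.
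\end{defi}

The length of a path is its number of edges. A path is \emph{strict} if none of its edges leaves a node with a tie. A \emph{cycle} is a finite path of positive length that ends where it starts. The \emph{limit set} of an infinite path is the set of subsequential limits of its nodes.

Each node has finitely many successors. The successor relation is also closed: if $z_k\to z$, $z'_k\to z'$ and each $z'_k$ is a $\xi$-successor of $z_k$, then $z'$ is a $\xi$-successor of $z$. To see this, pass to a subsequence with a constant label.

\begin{defi}[Sink equilibrium]\label{def:sink}
A trap is a nonempty closed set $K\subset Z$ such that, for every $z\in K$ and $\xi\in\Xi$, some $\xi$-successor of $z$ lies in $K$. A sink equilibrium is a trap that contains no smaller trap.
\end{defi}

In a finite graph without ties, this definition gives the sink strongly connected components. The sink equilibria defined here belong to the learner. With short phases they need not correspond to those of the exact best response graph.

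The set $Z$ is a trap. The intersection of a chain of traps is a trap, by compactness and the finiteness of the successor sets. Thus every trap contains a sink equilibrium by Zorn's lemma. A strict path is the only path with its initial node and inputs, so a strict path that starts in a trap stays in it.

The next proposition shows two obstacles to a reduction to finite graphs. Its second part realizes the classical contracted rotation \cite{Keener} as a learner.

\begin{pro}[Persistent ties and absence of cycles]\label{pro:obstacles}
Consider two agents, one state, two actions per agent, and arbitrary discount factors. Whenever an agent learns, it applies the $Q$-learning backup with step size $\alpha$ to both of its entries, against one action of the other agent.
\begin{enumerate}[label=(\roman*)]
\item Let $0<\alpha\le1/2$. Let both agents learn at every step, against the other's greedy action unless the input replaces it by $0$ or $1$. Put $\Delta_a=\mathcal R^1(1,a)-\mathcal R^1(0,a)$. If $\Delta_1<0<\Delta_0$, then every trap contains a node with a tie.
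\item Let $1/2<\alpha<1$. Let the agents learn alternately, each against the other's greedy action. There is $b\in(0,1)$ such that the learning graph of the game $\mathcal R^1(a)=a^1(b-a^2)$, $\mathcal R^2(a)=a^2(2a^1-1)$ has no cycle.
\end{enumerate}
\end{pro}
\begin{proof}
The bootstrap term cancels in $d^i=Q^i(1)-Q^i(0)$.

Regarding (i), the values of $d^1$ on a trap form a nonempty compact set $D$. It is invariant under both maps $f_a(d)=(1-\alpha)d+\alpha\Delta_a$. The interval $I=[\Delta_1,\Delta_0]$ equals $f_0(I)\cup f_1(I)$, because $\alpha\le1/2$. Hence, for every $T$, the point $0$ lies in the image of $I$ under a composition of $T$ of these maps. Its distance from $D$ is then $O((1-\alpha)^T)$, and so $0\in D$.

Regarding (ii), put $\zeta=1-\alpha<1/2$ and fix an irrational $\theta\in(0,1)$. For $u\in[0,1)$, define
\begin{align*}
G(u)&=\sum_{j\ge0}\zeta^j\big(\lfloor u+(j+1)\theta\rfloor-\lfloor u+j\theta\rfloor\big)\\
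&=\alpha\sum_{j\ge1}\zeta^{j-1}\lfloor u+j\theta\rfloor .
\end{align*}
This function is nondecreasing. Take $b=\alpha G(\theta)\in(0,1)$.

Suppose that there is a cycle, and extend it periodically to all integer times. Let $e_k$ be the action of agent $1$ used in the $k$th update of agent $2$. After this update, $d^2$ is an average of numbers $\pm1$ in which $2e_k-1$ has weight at least $\alpha>1/2$. The unique greedy action of agent $2$ is therefore $e_k$. If $d^1_k$ is the value of $d^1$ at that update, then $d^1_{k+1}=\zeta d^1_k+\alpha(b-e_k)$. Thus $d^1_k=\alpha(G(\theta)-v_k)$, where $v_k=\sum_{j\ge0}\zeta^je_{k-1-j}$. Since $e_k$ is greedy,
\begin{equation}\label{eq:sturm}
e_k=1\Rightarrow v_k\le G(\theta),\qquad e_k=0\Rightarrow v_k\ge G(\theta).
\end{equation}

The sequence $e'_k=\lfloor-k\theta\rfloor-\lfloor-(k+1)\theta\rfloor$ also satisfies \eqref{eq:sturm}. Indeed, if $u_k$ is the fractional part of $-k\theta$, then $v'_k=G(u_k)$, and $e'_k=1$ exactly when $u_k<\theta$.

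If $e_k-e'_k=1$, then $v_k\le v'_k$. As $\zeta<1/2$, the most recent earlier nonzero difference $e_l-e'_l$, if there is one, must be $-1$. The same holds with the signs reversed, so the nonzero differences alternate. Hence $e$ has the same frequency of ones as $e'$, namely $\theta$. This contradicts the periodicity of $e$.
\end{proof}

\section{Sink Equilibrium Characterization and Policy Evaluation}\label{sec:eval}
By Proposition~\ref{pro:obstacles}(i), a perturbation of the game cannot remove the ties. We show instead that no stationary behavior of the learner approaches them as fast as the updates contract.

\subsection{Background on Ergodic Theory}
For a trap $K$, let $\Omega(K)$ be the set of infinite paths $(z_t,\sigma_t)_{t\ge0}$ in $K$. It is compact in the product topology, and the shift maps it continuously into itself. An \emph{invariant measure} is a shift-invariant Borel probability measure. We use the following standard facts \cite{Petersen,Walters}, together with the theorems of Birkhoff and Poincar\'e.
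\begin{enumerate}[label=(E\arabic*)]
\item The invariant measures form a weakly compact convex set, and each is an average of ergodic ones. If $T_k\to\infty$ and $\nu_k$ is the average of the first $T_k$ shifts of some probability measure, then every weak limit point of $(\nu_k)$ is invariant.
\item (Kac) Let $\nu$ be ergodic and $\nu(\Lambda)>0$. The first return map to $\Lambda$ preserves $\nu|_\Lambda$. If $\tau$ is the $\ell$th return time, then $\int_\Lambda\sum_{t<\tau}f(\sigma_t)\,d\nu=\ell\int f(\sigma_0)\,d\nu$ for every $f:\Sigma\to\mathbb R$.
\item (Shannon--McMillan--Breiman) Let $\mu$ be ergodic on $\Sigma^{\mathbb N}$, and let $\mu[w]$ be the probability of the prefix $w$. Then $-T^{-1}\log\mu[\sigma_0\cdots\sigma_{T-1}]\to h(\mu)$ almost surely. Here $h(\mu)$ is the limit of the conditional entropy of $\sigma_k$ given $\sigma_0,\dots,\sigma_{k-1}$.
\end{enumerate}

Enumerate as $\pi_1,\pi_2,\dots$ the Markov sources on $\Sigma$ of all finite orders that have positive rational transition probabilities and a uniform initial block. Define the \emph{universal weight} $\pi(w)=\sum_j2^{-j}\pi_j[w]$. For each $T$, it is a probability distribution on $\Sigma^T$.

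\begin{lema}[Universal weight, cf.\ \cite{Ryabko}]\label{lem:univ}
Let $\mu$ be ergodic on $\Sigma^{\mathbb N}$ and let $\gamma>0$. Almost surely, the prefix $w_T$ of length $T$ satisfies $\mu[w_T]\le e^{\gamma T}\pi(w_T)$ for all large $T$.
\end{lema}
\begin{proof}
Take $k$ large, and approximate the conditional law of $\sigma_k$ given $\sigma_0,\dots,\sigma_{k-1}$ by a positive rational kernel. This gives a source $\pi_j$ whose expected logarithmic loss per symbol under $\mu$ is at most $h(\mu)+\gamma/2$. By Birkhoff's theorem, $-T^{-1}\log\pi_j[w_T]$ converges almost surely to that loss. Now use (E3) and $\pi\ge2^{-j}\pi_j$.
\end{proof}

\subsection{Typical Games}
For a word $w$, let $\hat Q_w=F_w0$. We do not require the policies in $w$ to be greedy. By \eqref{eq:update}, $\hat Q^i_w$ depends on the rewards and discount factors only through $(\mathcal R^i,\beta^i)$. For $\kappa>0$, let
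\[
\mathcal C^i_T(\kappa)=\big\{\text{words $w$ of length $T$}:\ \gap(\hat Q^i_w)\le e^{-\kappa T}\big\}.
\]

\begin{defi}[Typical game]\label{def:typical}
For a given training system, the pair $(\mathcal R^i,\beta^i)$ is typical if, for every $\kappa>0$, there is $\gamma>0$ with
\begin{equation}\label{eq:typical}
\sum_{T\ge1}e^{\gamma T}\pi\big(\mathcal C^i_T(\kappa)\big)<\infty.
\end{equation}
A game is typical if the pair of every agent is typical.
\end{defi}

It suffices to check $\kappa=1,1/2,1/3,\dots$ and rational $\gamma$, so the typical pairs form a Borel set.

\begin{lema}[Small values]\label{lem:small}
Let $A\ge1$ and $\bar\beta\in(0,1)$. There are $C>0$ and $\chi\in(0,1]$ with the following property. If $g(u)=\sum_kg_ku^k$ is a polynomial with $|g_0|\ge1/2$ and all $|g_k|\le A$, then for every $\eta>0$ the set $\{\beta\in[0,\bar\beta]:|g(\beta)|\le\eta\}$ has measure at most $C\eta^\chi$.
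\end{lema}
\begin{proof}
Fix $\bar\beta<r_1<r_2<1$. On the complex disc $|u|\le r_2$ we have $|g|\le A_1:=A/(1-r_2)$. Let $u_1,\dots,u_l$ be the zeros of $g$ in $|u|\le r_1$, with multiplicity. Jensen's formula gives $l\le l_0:=\lceil\log(2A_1)/\log(r_2/r_1)\rceil$.

Write $g(u)=\tilde g(u)\prod_j(u-u_j)$. Then $|\tilde g(0)|\ge1/2$. By the maximum principle, $|\tilde g|\le A_2:=A_1(r_2-r_1)^{-l_0}$ on $|u|\le r_2$. The function $\log(A_2/|\tilde g|)$ is nonnegative and harmonic on $|u|<r_1$. Harnack's inequality therefore gives $|\tilde g|\ge c_0$ on $[0,\bar\beta]$, with $c_0>0$ independent of $g$.

If $|g(\beta)|\le\eta<c_0$, then $\beta$ is within $(\eta/c_0)^{1/l_0}$ of some $u_j$. This proves the claim with $\chi=1/l_0$. Enlarging $C$ covers $\eta\ge c_0$.
\end{proof}

\begin{thom}[Almost every game is typical]\label{thm:typical}
Fix a training system satisfying Assumption~\ref{asp:delay}, an agent $i$ and any reward $\mathcal R^i_0$. For Lebesgue almost every $(c,\beta^i)\in\mathbb R\times(0,1)$, the pair $(\mathcal R^i,\beta^i)$ with
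\[
\mathcal R^i(x,a)=\mathcal R^i_0(x,a)+c\,a^i
\]
is typical. Consequently, the pairs that are not typical form a Lebesgue null set.
\end{thom}
\begin{proof}
Write $\beta=\beta^i$ and $A=|\mathcal A^i|$, and fix a word $w$ of length $T$. By linearity, $\hat Q^i_w=U(\beta)+cV(\beta)$, where $U$ and $V$ are tables of polynomials. Write $V=\sum_kV_k\beta^k$. One update of the entry $(x,a)$, $a\in\mathcal A^i$, acts on the coefficients by
\begin{align*}
V_0(x,a)&\leftarrow(1-\alpha)V_0(x,a)+\alpha a,\\
V_k(x,a)&\leftarrow(1-\alpha)V_k(x,a)+\alpha\sum_{x',b}q(x',b)V_{k-1}(x',b)
\end{align*}
for $k\ge1$. By induction, all coefficients lie in $[0,A]$. Assumption~\ref{asp:delay} also gives
\[
0\le a-V_0(x,a)\le A(1-\alpha_{\min})^{\lfloor T/H\rfloor}.
\]
The right side is at most $1/2$ for all $T\ge T_0$, where $T_0$ does not depend on $w$. For such $T$ and $a\ne b$, it follows that
\[
\hat Q^i_w(x,a)-\hat Q^i_w(x,b)=f(\beta)+c\,g(\beta),
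\]
where $f$ is a polynomial and $g$ satisfies the hypotheses of Lemma~\ref{lem:small}.

Consider the rectangle $|c|\le\bar c$, $0<\beta\le\bar\beta$. We bound the area of its subset on which $|f+cg|\le\eta$, for $\eta\le1$. The values of $\beta$ with $|g(\beta)|\le\sqrt\eta$ contribute at most $2\bar cC\eta^{\chi/2}$. For every other $\beta$, the admissible $c$ lie in an interval of length at most $2\sqrt\eta$.

Take $\eta=e^{-\kappa T}$ and sum over $x,a,b$. The parameters in the rectangle for which $w\in\mathcal C^i_T(\kappa)$ have area at most $C'e^{-\kappa\chi T/2}$, where $C'$ does not depend on $w$ or $T$. The weights $\pi(w)$ do not depend on the parameters and sum to at most one. Therefore
\[
\iint\pi\big(\mathcal C^i_T(\kappa)\big)\,dc\,d\beta\le C'e^{-\kappa\chi T/2}\qquad(T\ge T_0).
\]
With $\gamma=\kappa\chi/4$, the sum in \eqref{eq:typical} is integrable over the rectangle, and hence finite almost everywhere. Taking countably many $\kappa$, $\bar c$ and $\bar\beta$ proves the first claim. The second follows from Fubini's theorem.
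\end{proof}

Typicality is checked one agent at a time. A random game is thus almost surely typical whenever each pair $(\mathcal R^i,\beta^i)$ has a density, whatever the dependence between the agents. This covers almost every team game, almost every two-agent zero-sum game, and games with a common discount factor.

\begin{defi}[Robust path]
An infinite path with tables $Q_t$ is $\delta$-robust if $\gap(Q_t)>2\delta\rho_t$ for all $t\ge0$. It is robust if it is $\delta$-robust for some $\delta>0$.
\end{defi}

Every shift of a robust path is robust.

\begin{lema}[Following a robust path]\label{lem:follow}
Suppose that a path starts within $\delta$ of the initial node of a $\delta$-robust path and has the same inputs. Then it is strict, and the two paths have the same labels and the same limit set.
\end{lema}
\begin{proof}
If the labels agree before time $t$, the modes agree at time $t$, and the tables differ by at most $\delta\rho_t$ by Lemma~\ref{lem:contract}. The tables then have the same unique greedy policy, so the labels agree at time $t$. The claim follows by induction and from $\rho_t\to0$.
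\end{proof}

The next lemma is the key step. The measure in it is arbitrary and may be chosen after the game.

\begin{lema}[All stationary behavior is robust]\label{lem:key}
In a typical game, for every invariant measure $\nu$ on $\Omega(Z)$, $\nu$-almost every path is robust.
\end{lema}
\begin{proof}
By (E1) we may assume that $\nu$ is ergodic. The law $\mu$ of its labels is then ergodic. Take $\kappa=\log(1/\rho)/(2H)$, so that $e^{-\kappa T}/\rho_T\to\infty$. Let $\mathcal C_T=\bigcup_i\mathcal C^i_T(\kappa)$, and choose $\gamma>0$ with $\sum_Te^{\gamma T}\pi(\mathcal C_T)<\infty$. The prefix $w_T$ satisfies
\[
\mu\big\{w_T\in\mathcal C_T\text{ and }\mu[w_T]\le e^{\gamma T}\pi(w_T)\big\}\le e^{\gamma T}\pi(\mathcal C_T).
\]
By the Borel--Cantelli lemma and Lemma~\ref{lem:univ}, almost surely $w_T\notin\mathcal C_T$ for all large $T$.

Lemma~\ref{lem:contract} gives $\|Q_T-\hat Q_{w_T}\|\le B\rho_T$. Hence, almost surely, for all large $T$,
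\begin{equation}\label{eq:ratio}
\gap(Q_T)/\rho_T\ge e^{-\kappa T}/\rho_T-2B,
\end{equation}
and the right side tends to infinity. In particular, almost every path has finitely many ties. By Poincar\'e recurrence, a tie at time $0$ has probability zero. By invariance, almost every path has no tie at all. Together with \eqref{eq:ratio}, this gives $\inf_T\gap(Q_T)/\rho_T>0$.
\end{proof}

\subsection{Sink Equilibrium Characterization}
Fix a distribution on $\Xi$ that gives each input probability at least $p_0>0$. A \emph{random run} is a path whose inputs are i.i.d.\ with this distribution and whose ties are broken without knowledge of later inputs. Formally, there is a filtration $(\mathcal F_t)$ such that $z_t$ is $\mathcal F_t$-measurable, $\sigma_t$ is $\mathcal F_{t+1}$-measurable, and $\xi_t$ is independent of $\mathcal F_t$. From every node of a trap, there is a random run that stays in the trap: always use the first greedy policy, in a fixed order, whose successor lies in it.

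\begin{defi}[Anchor]
A node $z$ is an anchor if, for almost every input sequence, a robust path starts at $z$ and has those inputs.
\end{defi}

For an anchor $z$, this path is unique, and there is $\delta(z)>0$ such that it is $\delta(z)$-robust with probability at least $1/2$.

\begin{lema}[Limit sets and anchors]\label{lem:anchor}
In a typical game:
\begin{enumerate}[label=(\roman*)]
\item the limit set of a random run is almost surely a trap;
\item every trap contains an anchor;
\item the anchors in a sink equilibrium are dense in it, and no anchor lies in two sink equilibria.
\end{enumerate}
\end{lema}
\begin{proof}
Regarding (i), fix a countable base of open sets. By the conditional Borel--Cantelli lemma, almost surely each base set that is visited infinitely often is visited infinitely often with each input. Thus, for every limit point $z$ and input $\xi$, there are times $t_k\to\infty$ with $z_{t_k}\to z$ and $\xi_{t_k}=\xi$. Any limit point of $(z_{t_k+1})$ is a $\xi$-successor of $z$ in the limit set.

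Regarding (ii), take a random run in the trap $K$, and average the laws of its first $T$ shifts. Under this average, the inputs are i.i.d.\ with the given distribution and independent of the initial node. Both properties pass to a weak limit $\nu$, which is invariant by (E1). By Lemma~\ref{lem:key}, $\nu$-almost every path is robust. By Fubini's theorem, $\nu$-almost every initial node is an anchor.

Regarding (iii), let $z$ be an anchor in a sink equilibrium $K$. Every finite input sequence has positive probability. Hence all paths from $z$ are strict, and all nodes reachable from $z$ are anchors in $K$. The closure of the set of these nodes is a trap, because the successor relation is closed. By minimality it equals $K$. So the anchors are dense in $K$, and $z$ determines $K$.
\end{proof}

\begin{thom}[Finitely many sink equilibria]\label{thm:sinks}
Let Assumption~\ref{asp:delay} hold and let the game be typical. Then:
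\begin{enumerate}[label=(\roman*)]
\item there are finitely many sink equilibria $K_1,\dots,K_v$;
\item the limit set of every random run is almost surely equal to one of them.
\end{enumerate}
\end{thom}
\begin{proof}
By Lemma~\ref{lem:anchor}(i) and minimality, a random run that stays in a sink equilibrium $K$ almost surely has the limit set $K$.

Regarding (i), suppose that $K_1,K_2,\dots$ are distinct sink equilibria. Let $K_\infty$ be the set of nodes each of whose neighborhoods meets infinitely many $K_j$. It is a trap, by compactness and the closedness of the successor relation. Let $z\in K_\infty$ be an anchor.

There are $j\ne l$ such that $K_j$ and $K_l$ both contain nodes within $\delta(z)$ of $z$. From these nodes, start random runs with the same inputs that stay in $K_j$ and $K_l$, respectively. Their limit sets are almost surely $K_j$ and $K_l$. By Lemma~\ref{lem:follow}, the limit sets coincide with probability at least $1/2$, which is a contradiction.

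Regarding (ii), choose anchors $z^j\in K_j$, and let $E$ be the event that the limit set is a sink equilibrium. Whenever $z_t$ is within $\delta(z^j)$ of some $z^j$, Lemma~\ref{lem:follow} gives $\Pr(E\,|\,\mathcal F_t)\ge1/2$. Almost surely this happens infinitely often, since the limit set is a trap and so contains some $K_j$. By L\'evy's zero--one law, $\Pr(E\,|\,\mathcal F_t)$ converges almost surely to the indicator of $E$. Hence $\Pr(E)=1$.
\end{proof}

\subsection{Multi-Agent Policy Evaluation}
For a finite path $\mathcal L$, let $\fr(\mathcal L)\in\mathbb R^\Sigma$ be the vector of relative frequencies of its labels. For an invariant measure $\nu$, let $\fr(\nu)$ be the law of $\sigma_0$. For a trap $K$, define
\[
\Pi(K)=\conv\{\fr(\mathcal L):\mathcal L\text{ is a strict cycle in }K\}.
\]
The following is our main result. It makes no probabilistic assumption on the inputs.

\begin{thom}[Cycle decomposition]\label{thm:cycles}
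Let Assumption~\ref{asp:delay} hold, let the game be typical, and let $K$ be a trap. Then:
\begin{enumerate}[label=(\roman*)]
\item $\Pi(K)=\{\fr(\nu):\nu\text{ is invariant on }\Omega(K)\}$, and this set is nonempty and compact;
\item for every $\eta>0$, the frequency vector of every sufficiently long path in $K$ is within $\eta$ of $\Pi(K)$;
\item if an infinite path has its limit set in $K$, then all limit points of the frequency vectors of its prefixes lie in $\Pi(K)$.
\end{enumerate}
\end{thom}
\begin{proof}
Regarding (i), repeating a cycle forever from a uniformly chosen starting position gives an invariant measure with the same frequencies. This proves one inclusion. For the other, we use the fact that the mean of a bounded random vector with values in a convex subset of a Euclidean space lies in that subset, even if the subset is not closed. By this fact and (E1), it suffices to treat an ergodic $\nu$.

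By Lemma~\ref{lem:key}, there is $\delta>0$ such that the $\delta$-robust paths have positive measure. Partition $Z$ into finitely many Borel cells, such that any two nodes of a cell are within $\delta/2$. Choose a cell for which the set $\Lambda$ of $\delta$-robust paths that start in it has positive measure. Fix $\ell$ with $\rho_\ell\le1/2$. For almost every $\omega\in\Lambda$, the $\ell$th return time $\tau=\tau(\omega)\ge\ell$ to $\Lambda$ is finite.

We claim that the word $w=\sigma_0\cdots\sigma_{\tau-1}$ of such a path is the word of a strict cycle $\mathcal L_\omega$ in $K$. Let $(y_0,Q_0)$ be the initial node of $\omega$, and let
\[
\mathcal B=\{Q:\|Q\|\le B,\ \|Q-Q_0\|\le\delta\}.
\]
The node at time $\tau$ is in the same cell as the initial node. Thus $y_\tau=y_0$ and $\|F_wQ_0-Q_0\|\le\delta/2$. Since $F_w$ has Lipschitz constant at most $1/2$, it maps $\mathcal B$ into itself and has a fixed point $Q^*\in\mathcal B$.

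By Lemma~\ref{lem:follow}, for every $Q\in\mathcal B$ the inputs of $w$ generate a strict path with the word $w$ from $(y_0,Q)$ to $(y_0,F_wQ)$. For $Q=Q^*$, this path is a strict cycle. Strict paths do not leave $K$, so all the nodes $(y_0,F_w^kQ_0)$ are in $K$. Their limit $(y_0,Q^*)$ is then in $K$, and so is the whole cycle. This proves the claim.

The cycle $\mathcal L_\omega$ has exactly the labels $\sigma_0,\dots,\sigma_{\tau-1}$. Applying (E2) to the indicator of each label and to the constant function gives
\[
\fr(\nu)=\int_\Lambda\frac{\tau(\omega)}{\ell}\fr(\mathcal L_\omega)\,d\nu,\qquad
\int_\Lambda\frac{\tau(\omega)}{\ell}\,d\nu=1.
\]
Hence $\fr(\nu)\in\Pi(K)$. Finally, the invariant measures on $\Omega(K)$ form a nonempty compact set, on which $\fr$ is continuous.

Regarding (ii), take any sequence of paths in $K$ with lengths $T_k\to\infty$. Extend each to an infinite path in $K$, and let $\nu_k$ be the empirical distribution of its first $T_k$ shifts. By (E1), a subsequence converges to an invariant measure $\nu$. Along it, the frequency vectors converge to $\fr(\nu)\in\Pi(K)$. So no such sequence stays at distance $\eta$ or more from $\Pi(K)$.

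Regarding (iii), apply the same argument in $\Omega(Z)$ to the prefixes. The distance from $z_t$ to $K$ tends to zero, so every limit measure is carried by $\Omega(K)$.
\end{proof}

A \emph{performance function} is any map $W:\Sigma\to\mathbb R$, which may depend on the game. The choice corresponding to \cite{Yan} is a weighted sum of the payoffs $J^i(\bar s)$ of the current baseline policy. The performance $W(\mathcal L)$ of a finite path or word is the average of $W$ over its labels. We extend the two metrics of \cite{Yan} to the learning graph.

\begin{defi}[Cycle-based and memory-based metrics]
For a trap $K$, the cycle-based metric $M_c(K)$ is the infimum of $W(\mathcal L)$ over the strict cycles in $K$. For $m\ge1$, the memory-based metric $M_m(K)$ is the minimum of $W(\mathcal L)$ over the strict paths of length $m$ in $K$.
\end{defi}

\begin{cor}[The worst case is a cycle]\label{cor:metric}
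Let Assumption~\ref{asp:delay} hold and let the game be typical. For every trap $K$ and every performance function $W$:
\begin{enumerate}[label=(\roman*)]
\item some strict cycle in $K$ has performance $M_c(K)$;
\item every infinite path with its limit set in $K$ satisfies
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}W(\sigma_t)\ge M_c(K),
\]
and repeating the cycle in (i) gives equality;
\item $M_m(K)\le M_c(K)$ for all $m$, and $M_m(K)\to M_c(K)$ as $m\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Performance is linear in the frequency vector, so it attains its minimum on the compact set $\Pi(K)$. A minimizer is a finite convex combination of frequency vectors of strict cycles, and one of these is also a minimizer. This proves (i). Part (ii) follows from Theorem~\ref{thm:cycles}(iii).

Regarding (iii), consider the paths of length $m$ along the repeated optimal cycle. Their performances, averaged over the starting positions, give $M_c(K)$. Hence $M_m(K)\le M_c(K)$. Theorem~\ref{thm:cycles}(ii) gives $\liminf_mM_m(K)\ge M_c(K)$.
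\end{proof}

With $K=Z$, the corollary says that the worst case over all initial nodes, inputs and tie-breaks is attained by one finite cycle that uses no tie-break. Replacing $W$ by $-W$ gives the same conclusion for the best case.

\section{Multi-Agent Policy Seeking}\label{sec:seek}
\subsection{Perturbed Training}
Following \cite{Yan}, we let the rate of perturbation depend on the average performance of the last $m$ steps, and we assume that the performance of each visited label can be evaluated. Our perturbation restarts the whole learner, as shown in Table~\ref{tab:alg}. Adding a constant to $W$ does not change the ranking of the sink equilibria, so we take $W>0$.

\begin{table}[h]
\caption{Perturbed Training}\label{tab:alg}
\centering
\begin{tabular}{|p{8.1cm}|}
\hline
\textbf{Parameters}: a memory length $m$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item (\textbf{restart}) Draw a node uniformly from $Z$ and clear the memory.
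\item (\textbf{learning}) Draw an independent input and follow the corresponding edge, breaking ties in a fixed order.
\item (\textbf{history update}) Let $h$ consist of the last $m$ labels since the restart. If there are fewer than $m$, go to step 2.
\item (\textbf{perturbation}) With probability $\epsilon^{W(h)}$ go to step 1. Otherwise go to step 2.
\end{enumerate}\\
\hline
\end{tabular}
\end{table}

\subsection{Policy Seeking}
\begin{lema}[Uniform accessibility]\label{lem:access}
Let $O\subset Z$ be open and meet every sink equilibrium. There is $k$ such that, at any time and given any past, a random run visits $O$ within $k$ steps with probability at least $p_0^k$.
\end{lema}
\begin{proof}
Let $Z_0=Z\setminus O$. Let $Z_{l+1}$ consist of the nodes of $Z_0$ that have a $\xi$-successor in $Z_l$ for every $\xi$. These sets are compact and decreasing. If all were nonempty, their intersection would be a trap disjoint from $O$. This is impossible, since every trap contains a sink equilibrium. Hence $Z_k=\emptyset$ for some $k$.

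A node outside $Z_{l+1}$ either lies in $O$, or has an input for which all its successors are outside $Z_l$. By induction, a run from a node outside $Z_l$ visits $O$ within $l$ steps with probability at least $p_0^l$.
\end{proof}

\begin{thom}[Maximum metrics]\label{thm:seek}
Let Assumption~\ref{asp:delay} hold, let the game be typical, and let $W>0$. Let $\mathcal K_m$ be the union of the sink equilibria that maximize $M_m$.
\begin{enumerate}[label=(\roman*)]
\item For every $m$ and every open $\mathcal N\supset\mathcal K_m$, the long-run fraction of steps that perturbed training spends in $\mathcal N$ is almost surely a constant, which tends to $1$ as $\epsilon\to0$.
\item There is $\bar m$ such that, for all $m\ge\bar m$, every sink equilibrium that maximizes $M_m$ also maximizes $M_c$.
\end{enumerate}
\end{thom}
\begin{proof}
Regarding (i), the epochs between restarts are i.i.d. We realize one epoch by an unperturbed random run together with independent restart coins. Let $\tau$ be its length, and let $\tau'\le\tau$ count its steps that start outside $\mathcal N$. By the renewal-reward theorem, it suffices to show that $\mathbb E\tau<\infty$ and $\mathbb E\tau'/\mathbb E\tau\to0$. Put $r_j=M_m(K_j)$ and $r^*=\max_jr_j$.

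For each $j$, take a strict path of length $m$ in $K_j$ whose word $w_j$ has performance $r_j$. By strictness, the same inputs generate $w_j$ from all nodes near its initial node. By Lemma~\ref{lem:anchor}(iii), one of these nodes is an anchor $z^j\in K_j$, which lies in no other sink equilibrium. Choose an open neighborhood $O_j$ of $z^j$ from which these inputs generate $w_j$, and whose closure misses the other sink equilibria. Apply Lemma~\ref{lem:access} to $\bigcup_jO_j$ to obtain $k$.

Divide time into blocks of $k+m$ steps. Call a block \emph{successful} if, for some $j$, the run visits $O_j$ and immediately generates $w_j$ within the block. Given the past, each block is successful with probability at least $p_1=p_0^{k+m}$. A successful block triggers a restart with probability at least $\epsilon^{r_j}\ge\epsilon^{r^*}$. Therefore
\begin{equation}\label{eq:tail}
\Pr\big(\tau>l(k+m)\big)\le(1-p_1\epsilon^{r^*})^l .
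\end{equation}
Thus $\mathbb E\tau<\infty$, and the variables $\epsilon^{r^*}\tau$ are uniformly integrable.

Next take $j$ with $r_j=r^*$. With a probability $p_2>0$ independent of $\epsilon$, the epoch starts within $\delta(z^j)$ of $z^j$, and its inputs make the path from $z^j$ $\delta(z^j)$-robust. By Lemma~\ref{lem:follow}, the run then has the labels of a strict path in $K_j$. Every restart probability is at most $\epsilon^{r^*}$ in this case, so
\begin{equation}\label{eq:lower}
\mathbb E\tau\ge p_2\,\epsilon^{-r^*}.
\end{equation}

We now show that $\epsilon^{r^*}\tau'\to0$ in probability. Condition on the unperturbed run. Almost surely, its limit set is some $K_j$ by Theorem~\ref{thm:sinks}. Almost surely, its successful blocks also have lower density at least $p_1$, by the strong law for bounded martingale differences.

If $r_j=r^*$, the run is outside $\mathcal N$ only finitely often, so $\tau'$ is bounded independently of $\epsilon$. If $r_j<r^*$, the run eventually avoids every $O_l$ with $l\ne j$, so all late successful blocks contain $w_j$. For each $\eta>0$ and all small $\epsilon$, the conditional probability that $\tau>\eta\epsilon^{-r^*}$ is then at most
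\[
\exp\Big(-\frac{p_1\eta}{2(k+m)}\,\epsilon^{r_j-r^*}\Big),
\]
which tends to zero. Dominated convergence removes the conditioning.

By uniform integrability, $\epsilon^{r^*}\mathbb E\tau'\to0$. Together with \eqref{eq:lower}, this proves (i).

Regarding (ii), there are finitely many sink equilibria, and $M_m(K_j)\to M_c(K_j)$ for each of them by Corollary~\ref{cor:metric}. Hence every strict inequality between their cycle-based metrics holds between their memory-based metrics for all large $m$.
\end{proof}

\section{Conclusion}\label{sec:conc}
Evaluation by sink equilibria and cycles does not require exact best responses. For tabular learners with constant step sizes and bounded update delays, and for almost every choice of rewards and discount factors, there are finitely many sink equilibria and the worst case in each is a finite cycle. With a long enough memory, rare restarts select the best of them. These conclusions hold even when the sink equilibria meet the discontinuities of the learner.

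The results are qualitative. We give no bound on the number of sink equilibria, the length of a worst cycle or the memory $\bar m$, and no test of whether a given game is typical. Such bounds remain open here, as do extensions to unbounded update delays and to function approximation.

\end{document}
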